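\documentclass[11pt]{amsart}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}

\newcommand{\bR}{\mathbb R}
\newcommand{\bC}{\mathbb C}
\newcommand{\bT}{\mathbb T}
\newcommand{\cB}{\mathcal B}
\newcommand{\cN}{\mathcal N}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\rd}{\mathrm d}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\wt}{\widetilde}
\newcommand{\esc}{\varepsilon_{\rm score}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[A Short Convergence Proof for High-Order ODE Solvers]{A Short Convergence Proof for High-Order ODE Solvers in Diffusion Probabilistic Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

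\begin{abstract}
Deterministic samplers for diffusion models integrate the probability flow ordinary differential equation (ODE) with a learned score. For compactly supported data in dimension $d$ and a learned score with two bounded derivatives, Huang, Huang and Lin bounded the total variation error of a $p$-th order Runge--Kutta scheme by $O(d^{7/4}\esc^{1/2}+d(dH_{\max})^p)$, up to logarithms. Here $\esc$ is the $L^2$ score error and $H_{\max}$ is the largest step. We give a short, self-contained proof of their theorem. It estimates the logarithm of the density ratio created by one step, using Cauchy's inequality for the discretization error and one integration by parts for the score error. Under the same assumptions it gives the stronger bound
\[
O\bigl(d^{3/4}\esc^{1/2}+d(dH_{\max})^p\bigr),
\]
with no logarithmic factor and no restriction on the step size. The same argument covers general variance schedules and exponential Runge--Kutta schemes.
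\end{abstract}

\maketitle
{\hypersetup{linkcolor=black}\setcounter{tocdepth}{1}\tableofcontents}

\section{Introduction}

A score-based generative model corrupts the data with Gaussian noise, learns the gradient of the log-density of the noisy data, and uses this score to undo the corruption \cite{ho,song}. The last stage can be carried out by a stochastic differential equation or by the probability flow ODE. The ODE is attractive because it can be integrated by high-order solvers, which need few evaluations of the score \cite{lu}.

For stochastic samplers, accuracy of the score in $L^2$ is enough for a guarantee in total variation (TV) \cite{chen}. For deterministic samplers it is not \cite{lisharp}, because the output density also depends on the Jacobian of the learned score. One line of work therefore assumes that this Jacobian is accurate as well; see \cite{litowards,lisharp} for first-order solvers and \cite{lihigher,wei} for solvers of higher order. A second line assumes only that the learned score is smooth. Huang, Huang and Lin \cite{HHL24} analyzed Runge--Kutta schemes of order $p$ for learned scores with $p+1$ bounded derivatives in space and time. In \cite{HHL} they showed that two space derivatives suffice for every $p$. In the notation of Sections~\ref{s:model} and~\ref{s:results}, their main result \cite[Theorem 3.7]{HHL} is
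\begin{equation}\label{e:HHL}
\begin{split}
\TV(\varrho_{T-\tau},\wt\varrho_{T-\tau})\le{}&\TV(\varrho_0,\wt\varrho_0)+C\sigma_\tau^{-4}T^{3/4}d^{7/4}\esc^{1/2}\\
&+CTH_{\max}^pd^{p+1}\sigma_\tau^{-2\gamma_1}\bigl(D+\sqrt{\log d}\bigr)^{\gamma_2}.
\end{split}
\end{equation}
It holds for $H_{\max}\le c\sigma_\tau^6/(d\log(2d))$, with exponents $\gamma_1,\gamma_2$ depending only on $p$.

The proof in \cite{HHL}, which is the only one we know of, is long. For the discretization error, it constructs a modified continuity equation and runs a combinatorial induction over the derivatives of the Runge--Kutta stages. For the score error, it interpolates between inverse maps, and needs Gaussian cutoff estimates and second derivatives of the numerical map. We show that all of these steps can be avoided.

Several ideas in our proof come from earlier work. From \cite{HHL} we keep the reduction to one step and the comparison with an oracle scheme driven by the true score. From \cite{HHL24,HHL} we keep the principle that the Jacobian error can be interpolated between the score error and the second derivatives. Density ratios along the sampler are the main tool of \cite{litowards,lisharp}, and a one-step version is used in \cite{aghapour}. Cauchy estimates for numerical integrators are classical in backward error analysis \cite{benettin,hairerlubich}. Gao and Jiao \cite{GJlocal,GJregularity} extend the score to complex arguments by keeping the normalizing integral away from zero, as we do. Closest to our treatment of the oracle scheme is \cite[Appendix C.3]{GJflow}, on flow matching for densities bounded above and below on a cube. There the Schwarz lemma bounds the Runge--Kutta truncation error, and a density ratio is controlled at the stage points. We apply Cauchy's inequality to the log-density ratio itself, Jacobian determinant included. One bound then gives both the local TV error and the change of measure at the stages.

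\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lccc}
\toprule
\textbf{paper}&\textbf{learned score}&\textbf{score term}&\textbf{discretization term}\\
\midrule
\cite{HHL24}&$C^{p+1}$ in $(t,x)$&$d^{3/4}\esc^{1/2}$&$d(dH_{\max})^p$, up to logarithms\\
\cite{HHL}&$C^2$ in $x$&$d^{7/4}\esc^{1/2}$&$d(dH_{\max})^p$, up to logarithms\\
Theorem~\ref{t:main}&$C^2$ in $x$&$d^{3/4}\esc^{1/2}$&$d(dH_{\max})^p$\\
\bottomrule
\end{tabular}
\vspace{0.2cm}
\caption{TV bounds for $p$-th order Runge--Kutta samplers, with $T$, $\tau$ and $D$ fixed.}
\end{table}

\subsection{Our Contributions}
\begin{itemize}
\item We prove \eqref{e:HHL} for every order $p$ under the assumptions of \cite{HHL}, including coefficients that depend on the step size. The whole proof is in Section~\ref{s:proof}. It rests on three short lemmas and uses no result from the papers above.
\item The proof yields more than \eqref{e:HHL}. Theorem~\ref{t:main} saves a factor $d$ in the score term, has $\gamma_1=2p+2$ and $\gamma_2=0$, and needs no condition on $H_{\max}$.
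\item The same proof gives Theorem~\ref{t:general}, on general variance schedules and exponential schemes.
\end{itemize}

\subsection{Notations}
\begin{itemize}
\item Constants: $C$ and $c$ are positive, may change between occurrences, and depend only on the parameters $s,p,A_p,D,\wt K,\wt W,C_\beta$ introduced below. They never depend on $d$, $T$, $\tau$ or the step sizes.
\item Measures: $\TV(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$. We identify a density with its measure.
\item Vectors: $|u|$ is the Euclidean norm on $\bC^d$, and $u\cdot v=\sum_ju_jv_j$, without conjugation. The Jacobian of a vector field $f$ is $(\nabla f)_{jl}=\partial_lf^{(j)}$.
\item Matrices: for real or complex $d\times d$ matrices we always use the norm
\[
\|A\|:=\max\{\|A\|_{\rm F},\,|\tr A|\},
\]
where $\|\cdot\|_{\rm F}$ is the Frobenius norm. The Cauchy--Schwarz inequality gives
\[
|Av|\le\|A\||v|,\qquad\|AB\|\le\|A\|\|B\|,\qquad\|uv^\top\|\le|u||v|,\qquad\|A\|\le d\max_{j,l}|A_{jl}|.
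\]
\end{itemize}

\section{Score-based Generative Model}\label{s:model}

\subsection{Forward and Reverse Process}
Let $\mu_*$ be the data distribution on $\bR^d$. The Ornstein--Uhlenbeck process $\rd X_t=-X_t\,\rd t+\sqrt2\,\rd B_t$ with $X_0\sim\mu_*$ has at time $t$ the law of $\lambda_tX_0+\sigma_tW$. Here $W$ is an independent standard Gaussian vector, $\lambda_t=e^{-t}$, and $\sigma_t^2=1-\lambda_t^2$. Fix $0<\tau<T$, let $\varrho_t$ be the density of $X_{T-t}$, and let $s_t^*=\nabla\log\varrho_t$ be the true score. Explicitly, $\varrho_t=Q(\lambda_{T-t},\cdot)$, where
\begin{equation}\label{e:Q}
Q(\lambda,y)=\int e^{g(\lambda,y,z)}\mu_*(\rd z),\qquad
g(\lambda,y,z)=-\frac d2\log\bigl(2\pi(1-\lambda^2)\bigr)-\frac{(y-\lambda z)\cdot(y-\lambda z)}{2(1-\lambda^2)}.
\end{equation}
By the Fokker--Planck equation, $\varrho_t$ solves the continuity equation of the probability flow ODE $\partial_tY_t=Y_t+s_t^*(Y_t)$. Hence the flow map $\phi_h$ of this ODE from time $t$ to time $t+h$ satisfies Liouville's identity
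\begin{equation}\label{e:liouville}
\varrho_{t+h}(\phi_h(x))\det\nabla\phi_h(x)=\varrho_t(x).
\end{equation}

\subsection{Score Matching}
The sampler knows only a learned score $s_t$, for $t$ in the grid $\bT=\{jT/N:0\le j\le N\}$. We write its error as
\[
\xi_t=s_t-s_t^*,\qquad\varepsilon_t^2=\int|\xi_t|^2\varrho_t\,\rd x.
\]

\subsection{ODE Solver}
Let $0=t_0<\dots<t_M=T-\tau$, $H_i=t_{i+1}-t_i$ and $H_{\max}=\max_iH_i$. Consider an explicit $s$-stage Runge--Kutta scheme with nodes $c_j\in[0,1]$, matrix $a_{jk}$ and weights $b_k$. The matrix and weights may depend on the step size $h$ and on $t_i$. We count the output as one more stage by setting $n=s+1$, $c_n=1$ and $a_{nk}=b_k$. A step of size $h$ from the point $x$ at time $t$ then computes
\begin{equation}\label{e:RK}
\wt y_j=x+h\sum_{k<j}a_{jk}(h)\bigl(\wt y_k+s_{t+c_kh}(\wt y_k)\bigr),\qquad1\le j\le n,
\end{equation}
and returns $\wt y_n$. The sampler starts from a law $\wt\varrho_0$ and takes these steps with $(t,h)=(t_i,H_i)$. Its law at time $t_i$ is $\wt\varrho_{t_i}$.

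The \emph{oracle scheme} is the same recursion with the true score in place of the learned one. We denote its stages by $y_j(h,x)$. The scheme has \emph{order $p$} if its local truncation error is $O(h^{p+1})$ as $h\to0$. As in \cite{HHL}, this is used in the form
\begin{equation}\label{e:order}
\partial_h^ly_n(h,x)\big|_{h=0}=\partial_h^l\phi_h(x)\big|_{h=0},\qquad0\le l\le p,\quad x\in\bR^d.
\end{equation}

\section{Convergence Analysis and Main Results}\label{s:results}

The following four assumptions are those of \cite[Section 3]{HHL}, with the two constants for the matrix and the weights merged into one.

\begin{assumption}\label{a:data}
The support $K_*$ of $\mu_*$ is compact. Set $D=1+\max_{z\in K_*}\max_j|z_j|$.
\end{assumption}

\begin{assumption}\label{a:error}
The score errors satisfy
\[
\sum_{i=0}^{M-1}H_i\sum_{t\in[t_i,t_{i+1}]\cap\bT}\sigma_{T-t}^2\,\varepsilon_t^2\le\esc^2.
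\]
\end{assumption}

\begin{assumption}\label{a:RK}
The times $t_i$ and $t_i+c_jH_i$ belong to $\bT$. At the $i$-th step, every coefficient $a(h)$ of the scheme satisfies
\begin{equation}\label{e:coeff}
|\partial_h^la(h)|\le A_p\sigma_\tau^{-2l},\qquad0\le l\le p+1,\quad0\le h\le H_i.
\end{equation}
\end{assumption}

\begin{assumption}\label{a:smooth}
For $t\in\bT\cap[0,T-\tau]$, the field $s_t$ is $C^2$, and for all $x,j,k,l$,
\[
|s_t(x)|\le\wt W\tau^{-1}(\sqrt d+|x|),\qquad|\partial_ls_t^{(j)}(x)|\le\wt K\sigma_\tau^{-4},\qquad|\partial_k\partial_ls_t^{(j)}(x)|\le\wt K\sigma_\tau^{-6}.
\]
\end{assumption}

\begin{theorem}\label{t:main}
Let the scheme \eqref{e:RK} have order $p\ge1$, and let Assumptions~\ref{a:data}--\ref{a:smooth} hold. There is a constant $C$, depending only on $s,p,A_p,D,\wt K,\wt W$, such that
\begin{equation}\label{e:main}
\TV(\varrho_{T-\tau},\wt\varrho_{T-\tau})\le\TV(\varrho_0,\wt\varrho_0)+C\sigma_\tau^{-7/2}T^{3/4}d^{3/4}\esc^{1/2}+CTH_{\max}^pd^{p+1}\sigma_\tau^{-4(p+1)}.
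\end{equation}
For $\wt\varrho_0=\cN(0,I)$, the first term is at most $2e^{-T}\sqrt dD$.
\end{theorem}

Since $\sigma_\tau\le1\le d$, this implies \eqref{e:HHL} with $\gamma_1=2p+2$ and $\gamma_2=0$.

\subsection{Proof Mechanism}
A numerical step fails to satisfy \eqref{e:liouville}, and its TV error is at most the mean absolute logarithm of the ratio of the two sides. For the oracle scheme, this logarithm is a bounded holomorphic function of the scalar parameters of the step, on a polydisc whose radius is typically of order $1/d$. By \eqref{e:order} it vanishes to order $p+1$ in the step size $H$. Cauchy's inequality therefore makes it $O((dH)^{p+1})$.

Passing to the learned scheme changes the logarithm by $H$ times the errors in the score and its Jacobian at the oracle stages. The same holomorphic bound lets us average these errors against the true densities, and integration by parts then reduces the Jacobian error to the score error. Our matrix norm is chosen so that this last step applies and $\log\det$ has a Lipschitz constant independent of $d$ near the identity.

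\section{Results for General Forward Process}\label{s:general}

\subsection{General Forward Process}
Now let $\rd X_t=-\frac12\beta_tX_t\,\rd t+\sqrt{\beta_t}\,\rd B_t$. Formulas \eqref{e:Q} and \eqref{e:liouville} remain true with
\[
\lambda_t=\exp\Bigl(-\frac12\int_0^t\beta_r\,\rd r\Bigr),\qquad\sigma_t^2=1-\lambda_t^2,\qquad\partial_tY_t=\frac{\beta_{T-t}}2\bigl(Y_t+s_t^*(Y_t)\bigr).
\]
We allow the solver to weight the linear term and the score differently:
\begin{equation}\label{e:RKgen}
\wt y_j=x+h\sum_{k<j}\bigl(u_{jk}(h)\,\wt y_k+v_{jk}(h)\,s_{t+c_kh}(\wt y_k)\bigr),\qquad1\le j\le n.
\end{equation}
The oracle scheme and the order are defined as before. The setting of Theorem~\ref{t:main} is the case $\beta\equiv2$, $u_{jk}=v_{jk}=a_{jk}$.

\subsection{Convergence Analysis}
\begin{assumption}\label{a:beta}
On $[0,T]$ we have $C_\beta^{-1}\le\beta_t\le C_\beta$, and $|\partial_t^l\beta_t|\le C_\beta$ for $1\le l\le p+1$.
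\end{assumption}

\begin{theorem}\label{t:general}
Let the scheme \eqref{e:RKgen} have order $p\ge1$, and let Assumptions~\ref{a:data}--\ref{a:smooth} and~\ref{a:beta} hold. The bound \eqref{e:coeff} on $u_{jk},v_{jk}$ is needed only for steps with $H_i\le c\sigma_\tau^2$. Then \eqref{e:main} holds, with $C$ depending also on $C_\beta$. For $\wt\varrho_0=\cN(0,I)$ we have $\TV(\varrho_0,\wt\varrho_0)\le2\lambda_T\sqrt dD$.
\end{theorem}

\begin{remark}
Appendix~\ref{s:coeff} checks that this covers the standard and exponential schemes of \cite[Theorem 4.2]{HHL}. The factor $e^{-T}$ in the initialization bound of that theorem must be read as $\lambda_T$. For $\beta\equiv1$ and a point mass away from the origin, the initial error is of order $e^{-T/2}$.
\end{remark}

\section{Discrete ODE Flows and Main Proofs}\label{s:proof}

We prove both theorems at once by working with \eqref{e:RKgen}. Write
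\[
\sigma=\sigma_\tau,\qquad L=d\sigma^{-4},\qquad R(x)=\sigma^{-2}\bigl(|x|+\sqrt dD\bigr).
\]
Then $R(x)\ge\sqrt L\ge\sigma^{-2}\ge1$ and $R(x)\ge|x|+1$. Since $|\lambda_tX_0+\sigma_tW|\le\sqrt dD+|W|$, we also have
\begin{equation}\label{e:moments}
\int R^m\varrho_t\,\rd x\le CL^{m/2},\qquad1\le m\le2p+2.
\end{equation}
The main theorems follow by summing the next estimate.

\begin{theorem}\label{t:step}
Under the assumptions of Theorem~\ref{t:general}, let $t=t_i$, $H=H_i$ and $\theta_k=t+c_kH$. Then
\[
\TV(\varrho_{t+H},\wt\varrho_{t+H})\le\TV(\varrho_t,\wt\varrho_t)+CHL^{3/4}\sum_{k=1}^s\varepsilon_{\theta_k}^{1/2}+C(HL)^{p+1}.
\]
\end{theorem}

Because $\TV\le1$, the estimate is trivial when $HL$ exceeds a fixed constant. In its proof we therefore assume $HL\le c$ with $c$ small. In particular $H\le c\sigma^2$, so \eqref{e:coeff} applies.

\subsection{One-Step Maps and Density Ratios}
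We first record bounds on the scores. For $\theta\le T-\tau$ and $\lambda=\lambda_{T-\theta}$, formula \eqref{e:Q} shows that $\log\varrho_\theta(y)+|y|^2/(2(1-\lambda^2))$ is the log-Laplace transform of a measure on $K_*$, evaluated at $\lambda y/(1-\lambda^2)$. The first three derivatives of such a transform are the mean, covariance and third central moment of a probability measure on $[-D,D]^d$. As $1-\lambda^2\ge\sigma^2$, we get $|s_\theta^*|\le R$, and $f=s_\theta^*$ satisfies
\begin{equation}\label{e:entries}
|f|\le CR,\qquad|\partial_lf^{(j)}|\le C\sigma^{-4},\qquad|\partial_k\partial_lf^{(j)}|\le C\sigma^{-6}.
\end{equation}
For $\theta\in\bT$, so do $f=s_\theta$ and $f=\xi_\theta$, by Assumption~\ref{a:smooth} and $\sigma^2\le C_\beta\tau$. For all three fields it follows that
\begin{equation}\label{e:lip}
\|\nabla f(x)\|\le CL,\qquad\|\nabla f(x)-\nabla f(x')\|\le CL^{3/2}|x-x'|.
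\end{equation}

Next let $\cB=\{J\in\bC^{d\times d}:\|J-I\|<1/2\}$. On $\cB$ the series $\log\det J=-\sum_{m\ge1}\tr[(I-J)^m]/m$ defines a holomorphic function. For $J,J'\in\cB$ and any matrix $A$,
\begin{equation}\label{e:matrix}
\|AJ\|\le2\|A\|,\qquad|\log\det J-\log\det J'|\le2\|J-J'\|.
\end{equation}
The first bound follows from $AJ=A+A(J-I)$. The second follows by summing the telescoping bounds $\|(I-J)^m-(I-J')^m\|\le m2^{1-m}\|J-J'\|$.

Let $y_j(x)$ and $\wt y_j(x)$ be the oracle and learned stages for $h=H$, and let $J_j(x)$ and $\wt J_j(x)$ be their Jacobians. Differentiating the recursion gives
\begin{equation}\label{e:jac}
J_j=I+H\sum_{k<j}\bigl(u_{jk}(H)I+v_{jk}(H)\nabla s_{\theta_k}^*(y_k)\bigr)J_k,
\end{equation}
and likewise for $\wt J_j$. If $J_k\in\cB$ for $k<j$, then $\|J_j-I\|\le CHL<1/2$ by \eqref{e:lip} and \eqref{e:matrix}. By induction all $J_j(x)$, and likewise all $\wt J_j(x)$, lie in $\cB$. Each stage map is thus the identity plus a contraction, and so is a diffeomorphism of $\bR^d$ with positive Jacobian determinant.

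Define the log-density ratios
\[
\ell_j=\log\frac{\varrho_{\theta_j}(y_j)\det J_j}{\varrho_t},\qquad\wt\ell=\log\frac{\varrho_{t+H}(\wt y_n)\det\wt J_n}{\varrho_t}.
\]
By change of variables, $y_j$ pushes $e^{\ell_j}\varrho_t$ forward to $\varrho_{\theta_j}$, and $\wt y_n$ pushes $e^{\wt\ell}\varrho_t$ forward to $\varrho_{t+H}$. The map $\wt y_n$ also pushes $\wt\varrho_t$ forward to $\wt\varrho_{t+H}$, so the triangle inequality gives
\begin{equation}\label{e:tv}
\TV(\varrho_{t+H},\wt\varrho_{t+H})-\TV(\varrho_t,\wt\varrho_t)\le\TV(e^{\wt\ell}\varrho_t,\varrho_t)=\int(1-e^{\wt\ell})_+\,\varrho_t\,\rd x\le\int\min\{1,|\wt\ell|\}\,\varrho_t\,\rd x.
\end{equation}

\subsection{Estimate for the Oracle Scheme}

\begin{lemma}\label{l:oracle}
For a small enough $c$, the following bounds hold on $G=\{x\in\bR^d:HR(x)^2\le c\}$:
\[
|y_j(x)-x|\le1,\qquad|\ell_j(x)|\le2\quad(1\le j\le n),\qquad|\ell_n(x)|\le C\bigl(HR(x)^2\bigr)^{p+1}.
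\]
\end{lemma}

\begin{proof}
Fix $x\in G$, and write $R=R(x)$ and $\bar\lambda=\lambda_{T-t}$.

\smallskip\noindent\textbf{The density at complex arguments.}
Let $\Omega\subset\bC\times\bC^d$ be the convex set given by $|\lambda-\bar\lambda|<1/(200R^2)$ and $|y-x|<1/(200R)$. For $(\lambda,y)\in\Omega$ and $z\in K_*$ we have $|\lambda|\le2$, $\operatorname{Re}(1-\lambda^2)\ge\sigma^2/2$ and $|y-\lambda z|\le2\sigma^2R$. So $g$ and $Q$ in \eqref{e:Q} are holomorphic on $\Omega$, and
\[
|\nabla_yg|\le4R,\qquad\|\nabla_y^2g\|\le2R^2,\qquad
|\partial_\lambda g|=\Bigl|\frac{\lambda d}{1-\lambda^2}-z\cdot\nabla_yg-\lambda\nabla_yg\cdot\nabla_yg\Bigr|\le40R^2.
\]
Thus $|g(\lambda,y,z)-g(\bar\lambda,x,z)|\le44/200$, uniformly in $z$. Exponentiating and integrating in $z$ gives
\begin{equation}\label{e:Qbound}
|Q/\varrho_t(x)-1|\le1/2,\qquad\int|e^g|\,\rd\mu_*\le3|Q|\qquad\text{on }\Omega.
\end{equation}
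Hence the score extends holomorphically to $\Omega$ as $S=\nabla_yQ/Q$. From
\[
S=\frac1Q\int\nabla_yg\,e^g\,\rd\mu_*,\qquad\nabla_yS=\frac1Q\int\bigl(\nabla_y^2g+\nabla_yg\,\nabla_yg^\top\bigr)e^g\,\rd\mu_*-SS^\top
\]
we obtain $|S|\le12R$ and $\|\nabla_yS\|\le200R^2$.

\smallskip\noindent\textbf{The scheme at complex parameters.}
Let $w=(\omega_j,U_{jk},V_{jk})$, with $1\le j\le n$ and $k<j$, range over the polydisc $|w|_\infty<r:=1/(4000nR^2)$ in $\bC^{n^2}$. Define $y_j(w)$ and $J_j(w)$ by
\[
y_j=x+\sum_{k<j}\bigl(U_{jk}y_k+V_{jk}S(\bar\lambda+\omega_k,y_k)\bigr),\qquad
J_j=I+\sum_{k<j}\bigl(U_{jk}I+V_{jk}\nabla_yS(\bar\lambda+\omega_k,y_k)\bigr)J_k.
\]
Suppose that $(\bar\lambda+\omega_k,y_k)\in\Omega$ and $J_k\in\cB$ for $k<j$. Using $|y_k|\le R$ and $\|I\|=d\le R^2$, we get
\[
|y_j-x|\le13nrR<\frac1{200R},\qquad\|J_j-I\|\le402nrR^2<\frac12,
\]
so the same holds for $j$. By induction, all stages are well defined and holomorphic in $w$. By \eqref{e:Qbound} and \eqref{e:matrix}, the functions
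\[
\Lambda_j(w)=\log\frac{Q(\bar\lambda+\omega_j,y_j(w))}{\varrho_t(x)}+\log\det J_j(w)
\]
are holomorphic on the polydisc, with $|\Lambda_j|\le\log2+1\le2$.

The oracle step of size $h\in[0,H]$ and its Jacobians are obtained at
\[
w(h)=\bigl(\lambda_{T-t-c_jh}-\bar\lambda,\ hu_{jk}(h),\ hv_{jk}(h)\bigr).
\]
By \eqref{e:coeff}, Assumption~\ref{a:beta} and $h\le\sigma^2$,
\begin{equation}\label{e:curve}
w(0)=0,\qquad|w^{(l)}(h)|_\infty\le C\sigma^{-2(l-1)}\le CR^{2(l-1)}\quad(1\le l\le p+1).
\end{equation}
In particular $|w(h)|_\infty\le CH\le r/2$ if $c$ is small. Taking $h=H$ proves the first two claims.

\smallskip\noindent\textbf{Cauchy's inequality.}
Let $F(h)=\Lambda_n(w(h))$, so that $F(H)=\ell_n(x)$. Both $y_n(h,x)$ and $\phi_h(x)$ are smooth functions of $x$ and $w(h)$; for the flow, use $\lambda$ as the time variable. We may therefore differentiate \eqref{e:order} in $x$, and find that their Jacobians also agree through order $p$ at $h=0$. With \eqref{e:liouville} this gives $F(0)=F'(0)=\dots=F^{(p)}(0)=0$.

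By Cauchy's inequality on a polydisc of radius $r/2$, the partial derivatives of $\Lambda_n$ of order $m\le p+1$ at $w(h)$ are bounded by $CR^{2m}$. By the chain rule, $F^{(p+1)}(h)$ is a sum of at most $C$ terms. Each is such a derivative times one component of each of $w^{(l_1)}(h),\dots,w^{(l_m)}(h)$, where $l_i\ge1$ and $l_1+\dots+l_m=p+1$. By \eqref{e:curve}, each term is bounded by $CR^{2m}R^{2(p+1-m)}=CR^{2(p+1)}$. Taylor's theorem now gives $|F(H)|\le C(HR^2)^{p+1}$.
\end{proof}

\subsection{Estimates for the Learned Scheme}
We measure a value and a Jacobian together. For the score error and for the distance between the two schemes, set
\[
E_\theta=\sqrt L\,|\xi_\theta|+\|\nabla\xi_\theta\|,\qquad\delta_j=\sqrt L\,|\wt y_j-y_j|+\|\wt J_j-J_j\|.
\]

\begin{lemma}\label{l:compare}
At every point of $\bR^d$ we have $\delta_n\le CH\sum_{k=1}^sE_{\theta_k}(y_k)$.
\end{lemma}

\begin{proof}
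With $\theta=\theta_k$, write
\begin{align*}
s_\theta(\wt y_k)-s_\theta^*(y_k)&=\bigl[s_\theta(\wt y_k)-s_\theta(y_k)\bigr]+\xi_\theta(y_k),\\
\nabla s_\theta(\wt y_k)\wt J_k-\nabla s_\theta^*(y_k)J_k&=\nabla s_\theta(\wt y_k)(\wt J_k-J_k)+\bigl[\nabla s_\theta(\wt y_k)-\nabla s_\theta(y_k)\bigr]J_k+\nabla\xi_\theta(y_k)J_k.
\end{align*}
By \eqref{e:lip} and \eqref{e:matrix}, the second line and $\sqrt L$ times the first both have norm at most $CL\delta_k+2E_\theta(y_k)$. Subtracting the oracle versions of \eqref{e:RKgen} and \eqref{e:jac} from the learned ones therefore gives $\delta_j\le CH\sum_{k<j}\bigl(L\delta_k+E_{\theta_k}(y_k)\bigr)$. Since $HL\le1$, the claim follows by induction on $j$.
\end{proof}

\begin{lemma}\label{l:parts}
For $\theta\in\bT\cap[0,T-\tau]$ we have $\int E_\theta^2\varrho_\theta\,\rd x\le CL^{3/2}\varepsilon_\theta$.
\end{lemma}

\begin{proof}
We drop the index $\theta$. By \eqref{e:entries} and \eqref{e:moments}, $\varepsilon\le C\sqrt L$, so $\int L|\xi|^2\varrho\,\rd x=L\varepsilon^2\le CL^{3/2}\varepsilon$. For the Jacobian, let $P=\nabla\xi+(\tr\nabla\xi)I$. Then
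\[
\|\nabla\xi\|^2\le\|\nabla\xi\|_{\rm F}^2+(\tr\nabla\xi)^2=\sum_{j,l}P_{jl}\,\partial_l\xi^{(j)}.
\]
Integrate by parts, using $\nabla\varrho=s^*\varrho$. There is no boundary term, because $\varrho$ has Gaussian decay. Thus
\[
\int\|\nabla\xi\|^2\varrho\,\rd x\le-\int\xi\cdot(\operatorname{div}P+Ps^*)\,\varrho\,\rd x,\qquad(\operatorname{div}P)_j:=\sum_l\partial_lP_{jl}.
\]
Each coordinate of $\operatorname{div}P$ is a sum of $2d$ second derivatives of components of $\xi$, so $|\operatorname{div}P|\le Cd^{3/2}\sigma^{-6}=CL^{3/2}$. Also $|Ps^*|\le2\|\nabla\xi\||s^*|\le CLR$. By Cauchy--Schwarz and \eqref{e:moments}, the right side is at most $CL^{3/2}\varepsilon$.
\end{proof}

\subsection{Proof of Theorem~\ref{t:step}}
We claim that on $G$,
\begin{equation}\label{e:logdiff}
\min\{1,|\wt\ell-\ell_n|\}\le3RL^{-1/2}\delta_n.
\end{equation}
This is clear if $\delta_n>1$, because $R\ge\sqrt L$. If $\delta_n\le1$, the segment from $y_n(x)$ to $\wt y_n(x)$ stays within distance $2$ of $x$, so $|\nabla\log\varrho_{t+H}|\le3R(x)$ along it. With \eqref{e:matrix} we get $|\wt\ell-\ell_n|\le3R|\wt y_n-y_n|+2\|\wt J_n-J_n\|$, which proves \eqref{e:logdiff}.

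Outside $G$ we have $1\le C(HR^2)^{p+1}$. Together with Lemmas~\ref{l:oracle} and~\ref{l:compare} and \eqref{e:logdiff}, this shows that on all of $\bR^d$,
\begin{equation}\label{e:pointwise}
\min\{1,|\wt\ell|\}\le C(HR^2)^{p+1}+CH\,\frac R{\sqrt L}\sum_{k=1}^s\mathbf1_G\,E_{\theta_k}(y_k).
\end{equation}
Since $\ell_k\ge-2$ on $G$, a change of variables and Lemma~\ref{l:parts} give
\[
\int_GE_{\theta_k}(y_k)^2\varrho_t\,\rd x\le e^2\int E_{\theta_k}(y_k)^2e^{\ell_k}\varrho_t\,\rd x=e^2\int E_{\theta_k}^2\varrho_{\theta_k}\,\rd x\le CL^{3/2}\varepsilon_{\theta_k}.
\]
Integrate \eqref{e:pointwise} against $\varrho_t$. By \eqref{e:moments}, the first term contributes at most $C(HL)^{p+1}$. By Cauchy--Schwarz and \eqref{e:moments}, the second contributes at most $CHL^{3/4}\sum_k\varepsilon_{\theta_k}^{1/2}$. The theorem follows from \eqref{e:tv}.\qed

\subsection{Proof of Theorems~\ref{t:main} and~\ref{t:general}}
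Sum Theorem~\ref{t:step} over $i$. We have $\sum_iH_i^{p+1}\le TH_{\max}^p$. For each $k$, H\"older's inequality and Assumption~\ref{a:error} give
\[
\sum_iH_i\,\varepsilon_{t_i+c_kH_i}^{1/2}\le T^{3/4}\Bigl(\sum_iH_i\,\varepsilon_{t_i+c_kH_i}^2\Bigr)^{1/4}\le T^{3/4}\sigma^{-1/2}\esc^{1/2}.
\]
Substituting $L=d\sigma^{-4}$ yields \eqref{e:main}.

For the initial error, put $\lambda=\lambda_T$. If $\lambda^2>1/2$, then $2\lambda\sqrt dD>1$ and there is nothing to prove. Otherwise, for every $z\in K_*$,
\[
\mathrm{KL}\bigl(\cN(\lambda z,(1-\lambda^2)I)\,\big\|\,\cN(0,I)\bigr)=\tfrac12\bigl(\lambda^2|z|^2-\lambda^2d-d\log(1-\lambda^2)\bigr)\le\lambda^2dD^2.
\]
Apply Pinsker's inequality $\TV\le\sqrt{\mathrm{KL}/2}$ and average over $z\sim\mu_*$. This gives $\TV(\varrho_0,\cN(0,I))\le\lambda\sqrt dD$.\qed

\section{Conclusion}
The TV convergence of high-order probability flow solvers reduces to the pointwise inequality \eqref{e:pointwise} for the density ratio of one step. The order of the scheme enters only through the vanishing of a Taylor polynomial, so the proof is the same for every $p$. Under two bounded derivatives of the learned score, it recovers the score term that \cite{HHL24} obtained under stronger smoothness. We have not addressed the dimension-free rate conjectured in \cite{HHL} for Gaussian mixtures.

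\appendix
\section{Coefficients for General Schedules and Exponential Schemes}\label{s:coeff}

We check that the schemes of \cite[Section 4.2]{HHL} have the form \eqref{e:RKgen} and satisfy \eqref{e:coeff}. This is not needed for Theorem~\ref{t:main}.

Fix a step $[t,t+H]$ with $H\le c\sigma^2$, where $\sigma=\sigma_\tau$. Call a function $f$ on $[0,H]$ \emph{admissible} if $|f^{(l)}|\le C\sigma^{-2l}$ for $0\le l\le p+1$. Sums and products of admissible functions are admissible. So are $f(c_jh)$, $\int_0^1f(rh)\,\rd r$, and $\psi\circ f$ when $\psi$ is a fixed function that is smooth on a fixed compact interval containing the range of $f$. By Assumption~\ref{a:beta}, the functions
\[
\beta_{T-t-h},\qquad\lambda_{T-t-h}/\lambda_{T-t},\qquad h/\sigma_{T-t}^2,\qquad\nu(h):=\sigma_{T-t-h}^2/\sigma_{T-t}^2
\]
are admissible, and $1/2\le\nu\le1$ for small $c$. Hence $\sigma_{(j)}:=\sigma_{T-t-c_jh}=\sigma_{T-t}\sqrt{\nu(c_jh)}$ is admissible too.

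A standard scheme with tableau $a_{jk}$ is \eqref{e:RKgen} with $u_{jk}=v_{jk}=\frac12\beta_{T-t-c_kh}\,a_{jk}$. An exponential scheme with $c_1=0$ is \eqref{e:RKgen} with $v_{jk}=\sigma_{(k)}a_{jk}$, with $u_{jk}=0$ for $k>1$, and with
\[
u_{j1}=\frac1h\Bigl(\frac{\lambda_{T-t-c_jh}}{\lambda_{T-t}}-1\Bigr)=\frac{c_j}2\int_0^1\beta_{T-t-rc_jh}\,\frac{\lambda_{T-t-rc_jh}}{\lambda_{T-t}}\,\rd r.
\]
If $c_1\ne0$, first insert a stage at node $0$ whose score has weight zero. In both families, $u_{jk}$ and $v_{jk}$ are admissible whenever the $a_{jk}$ are.

For the explicit exponential tableaus in \cite[Table 4]{HHL}, we check $v_{jk}$ directly. Let $\eta_j$ be the increment of $\log(\lambda_{T-\theta}/\sigma_{T-\theta})$ from $\theta=t$ to $\theta=t+c_jh$. Then
\[
\eta_j=\frac{c_jh}{\sigma_{T-t}^2}\,\kappa(c_jh),\qquad\kappa(h):=\int_0^1\frac{\beta_{T-t-rh}}{2\nu(rh)}\,\rd r.
\]
For these tableaus, each $v_{jk}$ is a linear combination, with constant coefficients, of the functions
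\[
\frac{\sigma_{(k)}\sigma_{(m)}\eta_m}h\,\varphi_1(\eta_m),\qquad\frac{\sigma_{(k)}\sigma_{(m)}\eta_m}h\,\varphi_2(\eta_m)\,\frac{\eta_m}\eta.
\]
Here $\varphi_1(z)=(e^z-1)/z$ and $\varphi_2(z)=(e^z-1-z)/z^2$ are entire. The denominator $\eta$ is either $\eta_2$ with $c_2>0$, or $\gamma\eta_2+\eta_3$ for a constant $\gamma$ with $\gamma c_2+c_3\ne0$. We now let constants depend on these fixed numbers.

The functions $\kappa$, $\eta_m$ and $\sigma_{(k)}\sigma_{(m)}\eta_m/h=c_m\kappa(c_mh)\sqrt{\nu(c_kh)\nu(c_mh)}$ are admissible. Moreover, $\kappa(0)\ge1/(2C_\beta)$ and $|\kappa(h)-\kappa(0)|\le Ch/\sigma^2$. For small $c$, the admissible function $\sigma_{T-t}^2\eta/h$ is therefore bounded away from zero, and $\eta_m/\eta$ is admissible. Hence every $v_{jk}$ is admissible.

\end{document}
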